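# Optimal Risk Bounds for Learning to Classify with Missing Features

Claude

*Autonomous unpublished manuscript*

**Abstract** A linear classifier trained on complete data may have to predict after an adversary has deleted some of its features. Dekel, Shamir and Xiao proved a margin bound for this problem whose complexity term, for features of equal value, is at least linear in the number of features $n$. We prove a bound that is never worse, up to a universal constant, and that does not depend on $n$ when the margin is a fixed fraction of the largest possible score. It holds for arbitrary feature values and any deletion budget. For features of equal value we also prove a matching lower bound. Together, the two results determine the worst-case generalization gap up to a constant factor, simultaneously in the dimension, the budget, the margin, the sample size, the empirical loss and the confidence.

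**Keywords** adversarial environment · deleted features · margin bounds · lower bounds

## 1 Introduction

Features that were recorded for every training example are not always available when a classifier is put to use. A sensor may fail, or the author of a malicious message may leave out the words that would expose it. The natural defense is redundancy: if many features carry evidence about the label, and the classifier spreads its weight over all of them, then the prediction survives the loss of a large subset.

Dekel, Shamir and Xiao [5] built a learning framework on this idea. Each feature has a value, the adversary deletes features subject to a budget on their total value, and the weights are confined to a cube $[-C,C]^n$. Their main statistical result [5, Thm. 2] bounds the risk of every such classifier by its empirical loss at margin $\kappa$, plus a complexity term. When the values are equal and half of the features may be deleted, this term is $n\ln(2B)$, where $B=nC/\kappa$ is the ratio of the largest possible score to the margin. The guarantee therefore needs more examples than features. Adding redundant features, which is what makes robustness possible, makes the guarantee worse.

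In this paper we show that this cost is unnecessary, and we find the true cost. Up to logarithmic factors that we determine exactly, the correct term in the above example is $B^2$ when $B\le\sqrt n$. It then grows as $n\ln(1+B^2/n)$, and it stops growing at $n\ln n$. Our upper bound covers arbitrary feature values. Our lower bound covers equal values, with any budget that leaves more than a constant number of features intact.

The difficulty is that the adversary moves last. If we round the weights at random, the errors do not cancel, because he deletes the features whose errors are in our favor. We avoid this by randomizing the dual of his optimization problem. The result is an estimate of his optimum that reads only a few binary digits of the weight vector.

The rest of this section reviews related work. Sec. 2.1 defines the model, Sec. 2.2 presents the upper bound, and Sec. 2.3 constructs the estimator behind it. Sec. 3 proves the lower bound, and Sec. 4 discusses what remains open. Two technical proofs appear in the appendices.

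### 1.1 Related Work

Learning with adversarial feature deletion was studied in [9], and [5] added feature values and risk bounds. To our knowledge, [5, Thm. 2] has remained the best uniform margin bound for this model. The online-to-batch guarantee in the same paper concerns the hinge loss of one particular classifier.

Later work on robust generalization does not give our results. The bounds in [4, 23] treat additive perturbations in a norm ball. Those in [2, 3] treat finitely many perturbations and grow with their number, which is exponential in $n$ here. Delgosha, Hassani and Pedarsani [6] analyze truncated linear classifiers, whose robust margin is a sum of smallest coordinate products, as ours is for equal values. Their complexity term is $n$ times a logarithm that contains the number of feature subsets. Recent algorithms [11, 18] learn robustly with sample size linear in the VC dimension, here $n$, but they do not bound the risk of every classifier in the class.

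Without an adversary, Larsen and Schalburg [14] proved a tight margin bound for Euclidean halfspaces, matching a lower bound of Grønlund, Kamma and Larsen [10]. Our bound has the same form as theirs, and our passage from combinatorial constructions to statistical lower bounds follows the approach of [10]. Sharp uniform convergence in terms of the fat-shattering dimension is studied in [1]. Using such a general result here would first require the complexity estimates that are the subject of this paper.

We borrow several other ideas: random discretization [21], unbiased multilevel estimation [20], the use of a negative offset to absorb fluctuations [15], and the indexing of cells of a tropical arrangement by count vectors [7]. The tree construction in Sec. 3.2 is in the spirit of the dyadic constructions in [19].

## 2 A Sharper Generalization Bound

We write $[n]=\{1,\dots,n\}$, $[\![\cdot]\!]$ for an indicator, and $\mathbf w\circ\mathbf z$ for the coordinate-wise product. The notation $x\lesssim y$ means that $x\le cy$ for a universal constant $c$.

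### 2.1 The Deletion Model

Feature $j$ has a value $v_j\ge0$, and $V(J)=\sum_{j\in J}v_j$. The adversary may delete features of total value at most $N$, and we assume that $P=V([n])-N>0$. Put $a_j=v_j/P$ and $a(J)=V(J)/P$, so that he may leave $J$ intact exactly when $a(J)\ge1$.

As in [5, Thm. 2], instances lie in $[-1,1]^n$ and there is no bias term. We identify an example $(\mathbf x,y)$ with $\mathbf z=y\mathbf x$. For $\gamma\ge0$, the $\gamma$-loss is

$$\ell_\gamma(\mathbf w;\mathbf z)=\Big[\!\!\Big[\ \exists J:\ a(J)\ge1\ \text{ and }\ \sum_{j\in J}w_jz_j<\gamma\,a(J)\ \Big]\!\!\Big].$$

Let $\ell_\gamma(\mathbf w;\mathcal D)$ be its mean under a distribution $\mathcal D$, and let $\ell_\gamma(\mathbf w;S)$ be its average over an i.i.d. sample $S$ of size $m$. Writing $L=\ell_{\gamma+\kappa}(\mathbf w;S)$, the explicit bound of [5, Thm. 2] states that with probability at least $1-\delta$, for all $\mathbf w\in[-C,C]^n$,

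$$\ell_\gamma(\mathbf w;\mathcal D)\le L+\sqrt{\frac{2L(\beta_0+\ln\frac m\delta)}{m-1}}+\frac{2(\beta_0+\ln\frac m\delta)}{m-1},\qquad \beta_0=\sum_{j=1}^n\ln\max\Big\{\frac{4PC}{\kappa v_j},1\Big\}.\tag{1}$$

We also use a fractional version of the adversary's problem, together with its dual:

$$\varphi(\mathbf u)=\min\{\langle\boldsymbol\tau,\mathbf u\rangle:\boldsymbol\tau\in[0,1]^n,\ \langle\boldsymbol\tau,\mathbf a\rangle=1\}=\max_{\lambda\in\mathbb R}\Big(\lambda-\sum_j[\lambda a_j-u_j]_+\Big).\tag{2}$$

For $\theta\ge0$ and $\mathbf w\in[-C,C]^n$,

$$\ell_\theta(\mathbf w;\mathbf z)\ \le\ [\![\varphi(\mathbf w\circ\mathbf z)<\theta]\!]\ \le\ \ell_{\theta+C}(\mathbf w;\mathbf z).\tag{3}$$

For the first inequality, take $\boldsymbol\tau=\mathbf 1_J/a(J)$. For the second, take an optimal vertex and round up its fractional coordinate, of which there is at most one, as in [5, Lemma 1]. This increases the objective by at most $C$.

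We speak of *unit values* when all $v_j=1$ and $N$ is an integer. In that case $\varphi(\mathbf u)$ is the sum of the $P$ smallest entries of $\mathbf u$, and the first inequality in Eq. (3) is an equality.

### 2.2 The Upper Bound

Call $H:[1,\infty)\to[0,\infty)$ *regular* if it is continuous and nondecreasing, and $H(t)/t$ is nonincreasing. For regular $H$, define

$$\Gamma_H(L)=\sqrt{\frac{L\big(H(\ln\frac eL)+\ln\frac2\delta\big)}{m}}+\inf_{t\ge1}\Big(\frac{H(t)}m+e^{-t}\Big)+\frac{\ln\frac2\delta}{m},$$

where the first term is zero at $L=0$. Since $e^{-t}H(t)$ is nonincreasing, $\Gamma_H$ is nondecreasing on $[0,1]$.

Let $p_j=\min\{n,P/v_j\}$ and $I=\{j:\kappa v_j<3PC\}$, and define

$$\beta(t)=\sum_{j\in I}\ln\Big(1+\min\{t,p_j\}\,\frac{p_jC^2}{\kappa^2}\Big).$$

For unit values, let $k=\min\{N,P\}$ and define $\beta^\star(t)=n\min\{A(t),\,t+E\}$, where

$$A(t)=\ln\Big(1+\min\{t,P\}\frac{PC^2}{\kappa^2}\Big),\qquad E=\ln\Big(1+k\min\Big\{1,\frac{C^2}{\kappa^2}\Big\}\Big).$$

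Both $\beta$ and $\beta^\star$ are regular, because they are nonnegative, nondecreasing and concave on $[0,\infty)$.

**Theorem 1** *There is a universal constant $c$ such that the following holds for every $\mathcal D$, $m\ge1$, $\gamma\ge0$, $C,\kappa>0$ and $\delta\in(0,1)$.*

*(a) With probability at least $1-\delta$, every $\mathbf w\in[-C,C]^n$ satisfies*

$$\ell_\gamma(\mathbf w;\mathcal D)\le L+c\,\Gamma_\beta(L),\qquad\text{where } L=\ell_{\gamma+\kappa}(\mathbf w;S).$$

*(b) For unit values, the same holds with $\beta^\star$ in place of $\beta$.*

We have $\beta(t)\le2\beta_0$ for all $t$, because $\ln(1+x^2)\le2\ln(4x)$ when $x\ge1/3$. Thus Thm. 1 implies Eq. (1) up to a constant factor in the error terms, and without the $\ln m$. It also remains finite when some values are zero. The main gain comes from the estimate $\beta(t)\le t(nC/\kappa)^2$. Choosing $t=\ln(e+m/B^2)$ in the infimum gives the following.

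**Corollary 1** *Let $B=nC/\kappa$. For any values and any budget, with probability at least $1-\delta$, every $\mathbf w\in[-C,C]^n$ satisfies*

$$\ell_\gamma(\mathbf w;\mathcal D)-L\ \lesssim\ \sqrt{\frac{L\big(B^2\ln\frac eL+\ln\frac2\delta\big)}m}+\frac{B^2\ln(e+m/B^2)+\ln\frac2\delta}m .$$

When the margin grows in proportion to $nC$, this bound does not depend on the number of features. It applies in particular to the linear programs of [5] with zero bias, where every feasible point has $\ell_{1/2}(\mathbf w;S)$ at most twice its objective value.

The proof uses three lemmas. The first reduces the theorem to a covering problem. Let $W$ be a set of classifiers. We say that a pair $\theta<\theta'$ *has entropy at most $H$ on $W$* if, for every $t\ge1$ and all points $\mathbf z_1,\dots,\mathbf z_M$, there is a family of at most $e^{H(t)}$ vectors in $\{0,1\}^M$ with the following property. For each $\mathbf w\in W$, some member $h$ satisfies

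$$\ell_\theta(\mathbf w;\mathbf z_i)\le h_i\le\ell_{\theta'}(\mathbf w;\mathbf z_i)$$

for all but $e^{-t}M$ indices $i$. We call $h$ a *separator* for $\mathbf w$.

**Lemma 1** *Let $H$ be regular and let $0\le\theta_0<\theta_1<\theta_2<\theta_3$. Suppose that each consecutive pair has entropy at most $H$ on $W$. Then with probability at least $1-\delta$, every $\mathbf w\in W$ satisfies $\ell_{\theta_0}(\mathbf w;\mathcal D)-L\lesssim\Gamma_H(L)$, where $L=\ell_{\theta_3}(\mathbf w;S)$.*

The second lemma is the heart of the upper bound. Let $W_I$ be the set of $\mathbf w\in[-C,C]^n$ that vanish outside $I$.

**Lemma 2** *Let $I\subseteq[n]$ be arbitrary, and suppose that $0<\rho\le Cp_j$ for all $j\in I$. For every $t\ge1$ and $\mathbf z_1,\dots,\mathbf z_M$, there is a set $\mathcal F\subset\mathbb R^M$ with*

$$\ln|\mathcal F|\lesssim1+\sum_{j\in I}\ln\big(1+\min\{t,p_j\}\,p_jC^2/\rho^2\big)$$

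*such that each $\mathbf w\in W_I$ has an $f\in\mathcal F$ with $|f_i-\varphi(\mathbf w\circ\mathbf z_i)|\le\rho$ for all but $e^{-t}M$ indices.*

**Lemma 3** *Assume unit values, and fix $t\ge1$, points $\mathbf z_1,\dots,\mathbf z_M$ and real numbers $\theta_1,\dots,\theta_M$. The vectors $([\![\varphi(\mathbf w\circ\mathbf z_i)<\theta_i]\!])_{i\le M}$, for $\mathbf w\in\mathbb R^n$, can be covered by $\exp(O(n(t+\ln(1+k))))$ Hamming balls of radius $e^{-t}M$.*

We prove Lemma 2 in Sec. 2.3, and Lemmas 1 and 3 in the appendices. Since $1/p_j\le a_j+1/n$, we have the useful inequality

$$\sum_j\tau_j/p_j\le\langle\boldsymbol\tau,\mathbf a\rangle+1\qquad\text{for all }\boldsymbol\tau\in[0,1]^n.\tag{4}$$

*Proof of Theorem 1* If $nC<\kappa$, then the choice $J=[n]$ shows that $L=1$, and there is nothing to prove. Otherwise $Cp_j\ge\kappa/3$ for all $j\in I$.

Setting the weights outside $I$ to zero changes $\sum_{j\in J}w_jz_j$ by at most $\kappa a(J)/3$. Put $\rho=\kappa/27$ and $\theta_r=\gamma+\kappa/3+3r\rho$ for $r=0,\dots,3$. Since $\Gamma_H$ is monotone, it suffices to apply Lemma 1 to $W_I$ with these thresholds. So for claim (a) we must show that every pair $(\theta,\theta+3\rho)$ has entropy $O(1+\beta)$ on $W_I$.

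If $C\le\rho$, take $f$ from Lemma 2 and set $h_i=[\![f_i<\theta+\rho]\!]$. By Eq. (3), this is a separator.

If $C>\rho$, round each $w_j$, $j\in I$, to a grid so that $|w_j-w'_j|\le\rho/(2p_j)$. By Eq. (4), the score of any $J$ with $a(J)\ge1$ changes by at most $\rho a(J)$. Hence $h_i=\ell_{\theta+\rho}(\mathbf w';\mathbf z_i)$ is a separator. The logarithm of the grid size is $O(\sum_{j\in I}\ln(1+Cp_j/\rho))$. Moreover,

$$Cp_j/\rho\le\min\{t,p_j\}\,p_jC^2/\rho^2,$$

using $C>\rho$ when $p_j\ge1$, and $Cp_j\ge\rho$ when $p_j<1$. This proves claim (a).

For claim (b) we may assume $PC\ge\kappa$, since otherwise $L=1$. Then $I=[n]$ and $\beta=nA$. It remains to construct separating families of logarithmic size $O(n(t+E))$, since for each $t$ we may use the smaller of the two families. If $C\ge\kappa$, Lemma 3 provides them. If $C<\kappa$ and $k=P$, then $A(t)\le\ln t+E$ and we are done.

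In the remaining case $C<\kappa$ and $k=N$. Write

$$\varphi(\mathbf w\circ\mathbf z)=\langle\mathbf w,\mathbf z\rangle+\varphi'(-\mathbf w\circ\mathbf z),$$

where $\varphi'$ is the sum of the $N$ smallest entries. If $NC<\rho$, approximate the second term by $f=0$. Otherwise approximate it by Lemma 2, with $N$ in place of $P$ and $t+1$ in place of $t$. This takes $\exp(O(n(t+E)))$ vectors $f$. For each $f$, Lemma 3 with zero budget covers the vectors $([\![\langle\mathbf w,\mathbf z_i\rangle+f_i<\theta+\rho]\!])_i$ by $e^{O(nt)}$ balls of radius $e^{-t-1}M$. The centers are separators, with at most $2e^{-t-1}M\le e^{-t}M$ exceptions. □

### 2.3 Estimating the Adversary's Optimum from a Few Digits

The dual objective in Eq. (2) is a sum over features, and we estimate it without bias. The following lemma controls the error uniformly in $\lambda$.

**Lemma 4** *Let $X_i$ be finitely many independent random variables, and let $g_i$ be nondecreasing functions from an interval to $[0,1]$.*

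*(a) If all $X_i$ have mean zero, then $\mathbb E\sup_\lambda|\sum_iX_ig_i(\lambda)|\le2(\sum_i\operatorname{Var}X_i)^{1/2}$.*

*(b) If $s>0$ and $\mathbb Ee^{sX_i}\le1$ for all $i$, then $\mathbb E\sup_\lambda[\sum_iX_ig_i(\lambda)]_+\le1/s$.*

*Proof* Write $g_i(\lambda)=\Pr(U_i<g_i(\lambda))$, with independent uniform variables $U_i$. For fixed $U$, the sets $\{i:U_i<g_i(\lambda)\}$ are nested, so they are prefixes of one ordering of the indices. By Jensen's inequality, it suffices to bound the largest partial sum in an arbitrary fixed ordering. Claim (a) is then Doob's $L_2$ inequality. For claim (b), the maximal inequality for nonnegative supermartingales shows that the largest partial sum exceeds $x$ with probability at most $e^{-sx}$. □

*Proof of Lemma 2* Fix $\mathbf w\in W_I$ and a point $\mathbf z$. We first construct a random estimate of $\varphi(\mathbf w\circ\mathbf z)$.

Bisect $[-C,C]$ repeatedly. For $j\in I$, let $Q_{j,l}$ be the resulting interval of length $b_l=2C2^{-l}$ that contains $w_j$. It is specified by $l$ binary digits. Define

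$$u_j^l=\max_{\omega\in Q_{j,l}}\omega z_j\qquad\text{for }\ 0\le l\le l_j=\lceil\log_2(16Cp_j/\rho)\rceil.$$

For $j\notin I$, put $l_j=0$ and $u_j^0=0$. Let $\bar u_j=u_j^{l_j}$. Then $0\le\bar u_j-w_jz_j\le\rho/(8p_j)$, so Eq. (4) gives $|\varphi(\bar{\mathbf u})-\varphi(\mathbf w\circ\mathbf z)|\le\rho/4$.

Let $\Psi(\lambda)=\sum_j[\lambda a_j-\bar u_j]_+$, so that $\varphi(\bar{\mathbf u})=\max_\lambda(\lambda-\Psi(\lambda))$. We expand it as

$$\Psi=\Psi_0+\sum_j\sum_{l=1}^{l_j}b_l\,g_{jl},\qquad b_l\,g_{jl}(\lambda)=[\lambda a_j-u_j^l]_+-[\lambda a_j-u_j^{l-1}]_+ .$$

Here $\Psi_0(\lambda)=\sum_j[\lambda a_j-u_j^0]_+$ is nondecreasing and does not depend on $\mathbf w$. Since $0\le u_j^{l-1}-u_j^l\le b_l$, each $g_{jl}$ is nondecreasing with values in $[0,1]$. It vanishes unless $\lambda a_j>\bar u_j$.

Let $c_0$ be a large constant. Put $x_j=c_0p_jC^2/\rho^2$ and $\pi_{jl}=\min\{1,x_j2^{-l}\}$, and let $\chi_{jl}$ be independent Bernoulli variables with means $\pi_{jl}$. Our estimate is

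$$\hat\varphi=\sup_\lambda\big(\lambda-\hat\Psi(\lambda)\big),\qquad\hat\Psi=\Psi_0+\sum_{j,l}\frac{\chi_{jl}}{\pi_{jl}}\,b_l\,g_{jl}.$$

To analyze it, let $J(\lambda)=\{j:\lambda a_j>\bar u_j\}$. The left derivative of $\Psi$ is $a(J(\lambda))$. Let $\bar\lambda=\sup\{\lambda:a(J(\lambda))\le2\}$, which may be $+\infty$. The maximum of $\lambda-\Psi(\lambda)$ is attained at some $\lambda\le\bar\lambda$.

On the range $\lambda\le\bar\lambda$, only the features of one set $\bar J$ with $a(\bar J)\le2$ contribute to $\hat\Psi-\Psi$. The variance of $b_l\chi_{jl}/\pi_{jl}$ is at most $4C^22^{-l}/x_j$. By Eq. (4), these variances sum over $j\in\bar J$ and $l\ge1$ to at most $12\rho^2/c_0$. Lemma 4(a) gives

$$\mathbb E\sup_{\lambda\le\bar\lambda}|\hat\Psi(\lambda)-\Psi(\lambda)|\le2\rho\sqrt{12/c_0}.\tag{5}$$

For $\lambda>\bar\lambda$ we have $\lambda-\bar\lambda\le\frac12(\Psi(\lambda)-\Psi(\bar\lambda))$. Since $\Psi_0$ is nondecreasing, it follows that

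$$\big(\lambda-\hat\Psi(\lambda)\big)-\big(\bar\lambda-\hat\Psi(\bar\lambda)\big)\le\sum_{j,l}X_{jl}\big(g_{jl}(\lambda)-g_{jl}(\bar\lambda)\big),\qquad X_{jl}=b_l\Big(\frac12-\frac{\chi_{jl}}{\pi_{jl}}\Big).\tag{6}$$

Put $s=c_0/(2\rho)$. If $\pi_{jl}=1$, then $X_{jl}<0$. Otherwise $b_l/\pi_{jl}=2C/x_j\le1/s$, because $Cp_j\ge\rho$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ then gives

$$\mathbb Ee^{sX_{jl}}\le\exp\Big(-\frac{sb_l}2+\frac{s^2b_l^2}{2\pi_{jl}}\Big)\le1.$$

By Lemma 4(b), the expected supremum of the positive part of Eq. (6) is at most $2\rho/c_0$. Together with Eq. (5), this gives $\mathbb E|\hat\varphi-\varphi(\bar{\mathbf u})|\le\rho/160$ for large enough $c_0$. Hence $|\hat\varphi-\varphi(\mathbf w\circ\mathbf z)|\le\rho/2$ with probability at least $39/40$.

Now take the median of $T$ independent copies, where $T\in[t+2,t+4]$ is odd. Its error exceeds $\rho/2$ with probability at most $2^T40^{-T/2}\le e^{-t}/7$. The median depends on $w_j$ only through its first $D_j$ digits, where $D_j$ is the largest $l$ with $\chi_{jl}=1$ in some copy, or zero if there is none. The variables $D_j$ do not depend on $\mathbf w$ or $\mathbf z$. They satisfy $D_j\le l_j$ and $\Pr(D_j\ge l)\le2Tx_j2^{-l}$. Therefore

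$$\mathbb ED_j\lesssim\min\big\{\ln(1+p_j^2C^2/\rho^2),\ \ln(1+tp_jC^2/\rho^2)\big\}.$$

Put $D=\sum_j\mathbb ED_j$. It remains to turn the estimate into a cover. Call two classifiers *far* if their values of $\varphi$ differ by more than $\rho$ on more than $e^{-t}M$ of the points. Use the same random variables for all classifiers and all points. Call $\mathbf w$ *good* if its median has error at most $\rho/2$ on all but $e^{-t}M/2$ points.

By Markov's inequality, with probability at least $1-\frac27-\frac14>\frac13$, a given $\mathbf w$ is good and $\sum_jD_j\le4D$. So for any $K$ pairwise far classifiers, there is an outcome in which at most $4D$ digits are read and at least $K/3$ of the classifiers are good. Two good classifiers that agree on the digits read are not far. Hence $K\le3\cdot2^{4D}$, and a maximal pairwise far set gives the required $\mathcal F$. □

## 3 A Matching Lower Bound

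Throughout this section we assume unit values. We show that Thm. 1(b) is optimal in all of its parameters.

**Theorem 2** *There is a universal constant $c>0$ with the following property. Suppose that $P\ge1/c$ and $0<\kappa\le cPC$. For every $m\ge1$, $\tau\in[0,1/2]$ and $\delta\in(0,c]$, there is a distribution $\mathcal D$ such that, with probability at least $\delta$, some $\mathbf w\in[-C,C]^n$ satisfies*

$$\ell_\kappa(\mathbf w;S)\le\tau\qquad\text{and}\qquad\ell_0(\mathbf w;\mathcal D)-\ell_\kappa(\mathbf w;S)\ge c\min\{1,\Gamma_{\beta^\star}(\tau)\}.$$

The restriction on $\kappa$ is mild, since $\ell_\kappa$ is identically one when $\kappa>PC$.

A $d\times K$ array of points is *selectable* if, for every set $Z$ containing at most one point from each row, some $\mathbf w\in[C/2,C]^n$ has $\varphi(\mathbf w\circ\mathbf z)<0$ on $Z$ and $\varphi(\mathbf w\circ\mathbf z)\ge\kappa$ on the rest of the array. We construct two such arrays. The first uses only linear classification, and the second exploits the adversary.

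We use two known facts.

- **Kashin's theorem for sign matrices** [16]. There is a constant $\alpha\in(0,1)$ such that, for $1\le d\le\alpha g$, some $\mathbf G\in\{\pm1\}^{d\times g}$ satisfies $\|\mathbf G^T\mathbf y\|_1\ge\alpha g\|\mathbf y\|_2$ for all $\mathbf y$. By duality,

$$\mathbf G[-1,1]^g\ \supseteq\ \frac{\alpha g}{\sqrt d}\,[-1,1]^d.\tag{7}$$

  By flipping columns, we may take the first row of $\mathbf G$ to be all ones.

- **Spencer's theorem, in rounding form** [17, 22]. For any $\mathbf G'\in[-1,1]^{d\times g}$ and $\mathbf x\in[0,1]^g$, some $\mathbf x'\in\{0,1\}^g$ satisfies $\|\mathbf G'(\mathbf x-\mathbf x')\|_\infty\lesssim\sqrt d$.

### 3.1 A Linear Construction

**Lemma 5** *If $P$ and $PC/\kappa$ exceed a suitable constant, then for every $t\ge1$ there is a selectable array with $2\le K\le e^t$ and $d\ln K\gtrsim n\min\{t,A(t)\}$.*

*Proof* Form $\lfloor n/P\rfloor$ disjoint groups of $P$ features. A point assigned to a group has entries in $[-\frac12,\frac12]$ inside the group, and entries equal to $1$ outside it. For weights in $[C/2,C]$, the $P$ smallest products are those of the group. We may therefore build an array for each group and stack the results.

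Pair up the features of a group, and give a leftover feature the entry zero. A pair with weights $\frac C4(3+\omega,3-\omega)$ and entries $\frac12(\zeta,-\zeta)$ contributes $C\omega\zeta/4$. So the group realizes $\frac C4\langle\boldsymbol\omega,\boldsymbol\zeta\rangle$ for arbitrary $\boldsymbol\omega,\boldsymbol\zeta\in[-1,1]^q$, where $q=\lfloor P/2\rfloor$.

Put $Y=PC/\kappa$, $X=\min\{t,P\}Y^2/P$ and $\eta=(\alpha/72)^2$, so that $A(t)=\ln(1+X)$. Define

$$R=\max\{2,\lfloor\min\{e^t,X^{1/5}\}\rfloor\},\qquad s=\Big\lceil\min\Big\{\frac t{\ln R},\frac{\eta P}2\Big\}\Big\rceil,\qquad d=\Big\lfloor\eta\min\Big\{\frac Ps,\frac{Y^2}{R^4}\Big\}\Big\rfloor,$$

and let $g=\lfloor q/(3s)\rfloor$. For large $P$ and $Y$ we have $s\le\eta P$ and $R^4\le\max\{16,Y^{8/5}\}$. Consequently $gs\ge P/18$ and $1\le d\le\alpha g$. Take $\mathbf G$ as in Eq. (7), and let $\sigma=\alpha g/\sqrt d$.

The Gilbert–Varshamov bound gives a code in $[R]^s$ with minimum distance at least $s/4$ and at least $R^{s/6}$ words. Rows of the array are indexed by $b\in[d]$, and columns by codewords $x$. Let $\mathbf e(1),\dots,\mathbf e(R)$ be equally spaced unit vectors in the plane. Distinct ones have inner product at most $1-8/R^2$.

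Allocate two blocks of $g$ coordinates to each position $i\in[s]$, and one further block of $sg$ coordinates. On the two blocks of position $i$, the point $(b,x)$ is row $b$ of $\mathbf G$ multiplied by the two coordinates of $-\mathbf e(x_i)$. On the further block it equals $\sigma(1-R^{-2})/g$, and elsewhere it is zero.

Given $Z$, put $\mathbf y_{b,i}=\mathbf e(x^\star_i)$ if $(b,x^\star)\in Z$, and put $\mathbf y_{b,i}=\mathbf 0$ if row $b$ misses $Z$. Set $\boldsymbol\omega=\mathbf 1$ on the further block. By Eq. (7), we can choose the rest of $\boldsymbol\omega$ so that, for all $(b,x)$,

$$\langle\boldsymbol\omega,\boldsymbol\zeta_{b,x}\rangle=\sigma\Big(\sum_{i=1}^s\big(1-\langle\mathbf e(x_i),\mathbf y_{b,i}\rangle\big)-\frac s{R^2}\Big).$$

This is negative on $Z$, and at least $\sigma s/R^2$ elsewhere. Since $C\sigma s/(4R^2)\ge\alpha PC/(72R^2\sqrt d)\ge\kappa$, the array is selectable.

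We have $\min\{t,P\}\lesssim s\ln R\le2t$. After discarding columns if necessary, we therefore have $2\le K\le e^t$ and $\ln K\gtrsim s\ln R$. Thus

$$d\ln K\gtrsim P\min\{\ln R,\,X/R^4\}.$$

If $X<32$, then $R=2$ and the minimum is $\gtrsim X\ge A(t)$. Otherwise $X/R^4\ge R$, and the minimum is $\ln R\gtrsim\min\{t,A(t)\}$. Stacking the groups completes the proof. □

### 3.2 Storing Many Bits in Each Weight

A linear classifier shatters at most $n$ points. The adversary's choice of features makes the score nonlinear, and this allows more.

**Lemma 6** *If $E$ exceeds a suitable constant, there is a set of $\Omega(nE)$ points on which weights in $[C/2,C]^n$ realize every sign pattern of $\varphi$, with $|\varphi|\ge\kappa$.*

*Proof* We begin with a consequence of the two facts above. For every $g$ larger than a constant $g_0$, there are $d\gtrsim g$ sets $T_1,\dots,T_d\subseteq[g]$ with the following property. Given signs $\sigma_b$ and numbers $y_j^-\in[-3,-1]$ and $y_j^+\in[1,3]$, we can choose $y_j\in\{y_j^-,y_j^+\}$ so that

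$$\sigma_b\sum_{j\in T_b}y_j\ge\sqrt g\qquad\text{for all }b\in[d].\tag{8}$$

To see this, let $d+1=\lfloor\eta g\rfloor$ for a small constant $\eta$. Take $\mathbf G$ with rows $0,\dots,d$ as in Eq. (7), where row $0$ is all ones, and put $T_b=\{j:G_{bj}=1\}$. Some $\bar{\mathbf y}\in[-1,1]^g$ satisfies $\mathbf G\bar{\mathbf y}=\alpha g(d+1)^{-1/2}(0,\boldsymbol\sigma)$. Each $\bar y_j$ lies between $y_j^-$ and $y_j^+$, so Spencer's theorem gives a choice with $\|\mathbf G(\mathbf y-\bar{\mathbf y})\|_\infty\lesssim\sqrt{\eta g}$. The sum in Eq. (8) is the average of entries $0$ and $b$ of $\mathbf G\mathbf y$. The left-hand side is therefore at least $(\alpha/(2\sqrt\eta)-O(\sqrt\eta))\sqrt g$, which suffices for small $\eta$.

Let $M=12^r$, where $r$ is the largest integer with

$$M^3\le\frac{k\min\{1,C^2/\kappa^2\}}{\max\{64,4g_0\}}.$$

Then $r\gtrsim E$, and $g=\lfloor k/(2M)\rfloor\ge k/(4M)\ge g_0$. Reserve $k$ features. From the others, form at least $n/(4gM)$ disjoint *banks*, each consisting of $g$ complete 12-ary trees of depth $r$ whose leaves are features. Features outside the banks have weight $C$.

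We next choose the weights within a bank. In each tree, the leaves receive the positions $\frac12,\frac32,\dots,M-\frac12$ in some order, and a leaf with position $x$ has weight $\frac C2(1+x/M)$. We distribute the positions from the root downward. We maintain the invariant that a node of depth $l$ holds exactly one position in each of the consecutive intervals of length $12^l$ that partition $[0,M]$.

Let $u$ be a node of depth $l<r$, and let $u'$ be its first child. In the $i$th interval of length $12^{l+1}$, whose midpoint we denote by $\mu_i$, the node $u$ holds twelve positions. We give one of them, $x_i$, to $u'$, and one to each other child. Define

$$Y_{u,i}=12^{-l}\sum_{i'\le i}(x_{i'}-\mu_{i'}),\qquad Y_{u,0}=0.$$

The twelve available increments lie one in each unit interval from $(-6,-5)$ to $(5,6)$. So if $Y_{u,i-1}\in[-3,3]$, one choice puts $Y_{u,i}$ in $[1,3]$, and another puts it in $[-3,-1]$. We make these choices simultaneously in the $g$ trees of the bank, using Eq. (8). In this way, all the sums $\sum_{j\in T_b}Y^{(j)}_{u,i}$, where $j$ indexes trees, receive arbitrary prescribed signs and have absolute value at least $\sqrt g$. There are $drM/12$ triples $(u,i,b)$ in each bank, and hence $\Omega(nr)$ in total.

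It remains to construct a point that reads the sum for a given triple. Let $\mathcal A$ be the set of leaves below $u'$ in the trees of $T_b$, and let $h=|\mathcal A|\le k/2$. Put $\theta=i\,12^{l+1}$ and $\zeta=(1+\theta/M)^{-1}\in[\frac12,1]$. A leaf with position $x$ satisfies

$$\min\{w\zeta,C/2\}=\tfrac{C\zeta}2\big(1+\min\{x,\theta\}/M\big).$$

By the invariant, the sum of $\min\{x,\theta\}$ over the leaves below $u'$ equals $\sum_{i'}\min\{\mu_{i'},\theta\}+12^lY_{u,i}$. Therefore

$$\sum_{f\in\mathcal A}\min\{w_f\zeta,C/2\}=F+\frac{C\zeta12^l}{2M}\sum_{j\in T_b}Y^{(j)}_{u,i},\tag{9}$$

where $F\in[0,hC/2]$ does not depend on the prescribed signs.

Define $\mathbf z$ to equal $\zeta$ on $\mathcal A$, to equal $\frac12$ on $h$ reserved features, and to equal $-F/(hC)$ on $h$ other reserved features. Of the remaining features, $P-2h$ get the entry $0$ and $N-h$ get the entry $1$.

Exactly $P-h$ products are nonpositive, and they sum to $-F$. Outside $\mathcal A$, all the other products are at least $C/2$, and $h$ of them equal $C/2$. So the $h$ smallest positive products sum to the left-hand side of Eq. (9). Thus $\varphi(\mathbf w\circ\mathbf z)$ equals the last term of Eq. (9). It has the prescribed sign, and its absolute value is at least

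$$\frac{C\sqrt g}{4M}\ge\frac{C\sqrt k}{8M^{3/2}}\ge\kappa.\qquad\square$$

### 3.3 From Arrays to Distributions

*Proof of Theorem 2* We first note that for every $t\ge1$ there is a selectable array with

$$2\le K\le e^t\qquad\text{and}\qquad d\ln K\gtrsim\beta^\star(t).\tag{10}$$

Indeed, $\beta^\star(t)\le n\min\{t,A(t)\}+nE$. Lemma 5 accounts for the first term. If $E$ is large, the points of Lemma 6, arranged in rows of two, account for the second. If $E$ is bounded by a constant, then $E\lesssim\min\{t,A(t)\}$, because $E\le A(t)$.

Let $X$ be binomial with $m$ trials, success probability at most $\frac12$, and mean $\nu$. For $y\ge3$, call $X$ *low* if $X=0$ in the case $\nu<4y$, or if $X\le\nu-\sqrt{\nu y}$ in the case $\nu\ge4y$. In both cases $\Pr(X\text{ is low})\ge e^{-9y}$. In the first case this follows from $\Pr(X=0)\ge e^{-2\nu}$. In the second it follows from the reverse Chernoff bound of [13], which states that $\Pr(X\le(1-\epsilon)\nu)\ge e^{-9\epsilon^2\nu}$ when $0<\epsilon\le\frac12$ and $\epsilon^2\nu\ge3$.

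Take an array as in Eq. (10), and let $0<p\le e^{-t}$. Give each of its points mass $p/d$. Put the remaining mass on the all-ones point, where $\varphi\ge PC/2\ge\kappa$. Let $y=3+\frac19\ln K$. The number of occurrences of each array point in $S$ is low with probability at least $e^{-27}/K$.

Multinomial counts are negatively associated [12], so each row contains a low point with probability at least $1-(1-e^{-27}/K)^K\gtrsim1$. By Markov's inequality, with probability bounded below by a constant, a constant fraction of the rows contain one. Select one low point in each such row. The resulting classifier satisfies $\ell_\kappa(\mathbf w;S)\le p$, and its gap is

$$\ell_0(\mathbf w;\mathcal D)-\ell_\kappa(\mathbf w;S)\gtrsim\min\Big\{p,\sqrt{p\,d\ln K/m}\Big\}.\tag{11}$$

If $mp\le\frac49d\ln K$, then moreover $\ell_\kappa(\mathbf w;S)=0$.

We now obtain the terms of $\Gamma_{\beta^\star}(\tau)$ one at a time. Let $\varepsilon=\inf_{t\ge1}(\beta^\star(t)/m+e^{-t})$.

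First, choose $t$ with $e^{-t}=\beta^\star(t)/m$, or $t=1$ if $\beta^\star(1)/m\ge1/e$. Take $p=\min\{e^{-t},4d\ln K/(9m)\}$. Then the empirical loss is zero, and Eq. (11) gives a gap $\gtrsim\min\{1,\varepsilon\}$.

Second, suppose that $\tau>0$, and take $t=\ln(e/\tau)$ and $p=\tau/e$. If $\tau\ge\beta^\star(t)/m$, Eq. (11) gives a gap $\gtrsim\sqrt{\tau\beta^\star(t)/m}$. Otherwise this quantity is $O(\min\{1,\varepsilon\})$, as we now check. It is at most $\beta^\star(t')/m$ for every $t'\ge t$. For $t'<t$ it is at most $\sqrt{e^{1-t'}\beta^\star(t')/m}\lesssim e^{-t'}+\beta^\star(t')/m$. If $\varepsilon>1$, the first distribution already gives a constant gap, so in this case too no further construction is needed.

Third, let $y=\frac19\ln\frac1\delta\ge3$ and $p=\min\{\frac12,\max\{\tau,y/m\}\}$. Put mass $p$ on $-\mathbf 1$ and the rest on $\mathbf 1$, and let $\mathbf w=C\mathbf 1$. With probability at least $\delta$, the count of $-\mathbf 1$ is low. The empirical loss is then at most $\tau$, since it vanishes when $p>\tau$. The gap is $\gtrsim\min\{1,\sqrt{\tau y/m}+y/m\}$.

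The best of these three distributions proves the theorem. □

## 4 Discussion

For unit values, Thms. 1 and 2 determine the worst-case generalization gap up to a constant factor. As a by-product, Lemma 6 with $\kappa=C$ and Eq. (14) below show that the class of losses $\ell_0(\mathbf w;\cdot)$ has VC dimension $\Theta(n\ln k)$ for all sufficiently large $k=\min\{N,n-N\}$. So the adversary costs a factor of $\ln k$ when the margin is tiny. When the margin is a fixed fraction of $nC$, Corollary 1 shows that he introduces no dependence on the dimension.

For arbitrary values we have $\beta(t)\le n\ln(1+\min\{t,n\}nC^2/\kappa^2)$. If $C/\kappa\le n^{O(1)}$, this has the same order as $\beta^\star(t)$ with $N=\lfloor n/2\rfloor$. In that range, Thm. 1(a) is therefore optimal in the worst case over values and budgets. We do not know the optimal bound for unequal values and superpolynomially small margins.

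Two further limitations should be noted. We have not optimized constants, so Eq. (1) may be numerically smaller on small problems. Also, Thm. 2 concerns bounds that hold for all classifiers in the cube, and a particular learning algorithm may do better.

## A Proof of Lemma 1

Replace $H$ by $H+1+\ln\frac2\delta$, which is still regular. Choose $T\ge1$ so that $H(T)/m+e^{-T}$ is within a factor of two of its infimum. Let $S'$ be an independent sample of size $m$. We will show that with probability at least $1-\delta/2$, all $\mathbf w\in W$ satisfy

$$\ell_{\theta_0}(\mathbf w;S')-L\lesssim\sqrt{L\,H(\ln(e/L))/m}+H(T)/m+e^{-T}.\tag{12}$$

This implies the lemma by the usual symmetrization argument. Indeed, a binomial variable is at least the integer part of its mean with probability at least $\frac12$, so a violation under $\mathcal D$ by more than $1/m$ yields a violation on $S'$ with probability at least $\frac12$.

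Put $t_0=1$, and let $t_{r+1}$ be the largest $t\le T$ with $H(t)\le2H(t_r)$. Stop when $t_R=T$. Put $H_r=2^rH(1)$ and $\epsilon_r=e^{-t_r}$. For $r<R$ we have $H(t_r)=H_r$, and also $H(T)\le H_R\le2H(T)$. By regularity, $t_{r+1}\ge\min\{2t_r,T\}$. Hence $\epsilon_{r+1}H_{r+1}\le\frac2e\epsilon_rH_r$ whenever $r+1<R$.

Condition on the $2m$ points, arranged in $m$ pairs. Each pair is split between $S$ and $S'$ by a fair coin. Let $\mathcal F_r$ be the union of the three separating families for these points at parameter $t_r$. For $h\in\{0,1\}^{2m}$, write $h(S)$ and $h(S')$ for its sums over the two halves, and put $\Delta(h)=h(S')-h(S)$.

The set $\{0\}\cup\mathcal F_{r-1}\cup\mathcal F_r$, with $\mathcal F_{-1}=\emptyset$, has at most $e^{3H_r}$ members. By Hoeffding's inequality, any two of them satisfy

$$\Delta(h)-\Delta(h')\le2\sqrt{7H_r\|h-h'\|_1}\tag{13}$$

except with probability $e^{-7H_r}$. The total failure probability, over all pairs and all $r$, is at most $\sum_re^{-H_r}\le\delta/2$. Assume from now on that Eq. (13) always holds.

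Fix $\mathbf w$. Let $h^-,h^+\in\mathcal F_R$ be its separators for $(\theta_0,\theta_1)$ and $(\theta_2,\theta_3)$, and let $h^r\in\mathcal F_r$ be its separator for $(\theta_1,\theta_2)$. Outside their exceptional indices, $h^-\le h^r\le h^+$. Let $G$ be the number of indices where $h^+=1$ and $h^-=0$. Then

$$\|h^r-h^{r+1}\|_1\le G+8m\epsilon_r,\qquad\|h^\pm-h^R\|_1\le G+6m\epsilon_R,\qquad\|h^+\|_1-\|h^-\|_1\ge G-4m\epsilon_R.$$

The last inequality gives

$$m\big(\ell_{\theta_0}(\mathbf w;S')-L\big)\le h^-(S')-h^+(S)+4m\epsilon_R\le\frac{\Delta(h^-)+\Delta(h^+)}2-\frac G2+6m\epsilon_R .$$

Let $s=\min\{T,\ln(e/L)\}$, and let $q$ be the first index with $t_q\ge s$. Then $H_q\le2H(s)$ and $\epsilon_q\le e^{-s}$. Apply Eq. (13) along the chain $h^q,\dots,h^R,h^\pm$. Summing the two geometric series gives

$$\Delta(h^\pm)-\Delta(h^q)\lesssim\sqrt{GH_R}+\sqrt{m\epsilon_qH_q}+\sqrt{m\epsilon_RH_R}.$$

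The term $-G/2$ absorbs the first summand, at a cost of $O(H_R)$.

Finally, $\|h^q\|_1=2h^q(S)+\Delta(h^q)$ and $h^q(S)\le mL+2m\epsilon_q$. So Eq. (13) with $h'=0$ yields

$$\Delta(h^q)\lesssim\sqrt{m(L+\epsilon_q)H_q}+H_q.$$

Combining these estimates,

$$\ell_{\theta_0}(\mathbf w;S')-L\lesssim\sqrt{(L+e^{-s})H(s)/m}+H(T)/m+e^{-T}.$$

Since $e^{-s}\le L+e^{-T}$, and $H(s)$ is at most both $H(T)$ and $H(\ln(e/L))$, Eq. (12) follows. □

## B Proof of Lemma 3

We first count the patterns on $s$ of the points. The score $\varphi(\mathbf w\circ\mathbf z_i)$ becomes linear in $\mathbf w$ once we know a set of $k$ smallest products, if $k=P$, or a set of $k$ largest products, if $k=N$. Replacing $\mathbf z_i$ by $-\mathbf z_i$ reduces the second selection problem to the first.

Fix the signs of the weights, in one of $3^n$ ways. This fixes the signs of all the products. For each point $i$, a set of $k$ smallest products then consists of some known features, together with a subset $J_i$, of known size at most $k$, from a known set of features whose products share one sign. If that sign is zero, any choice of $J_i$ is valid.

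Consider the points for which the sign is positive. A joint choice of their sets $J_i$ is valid exactly when it minimizes

$$\sum_i\sum_{j\in J_i}\ln|w_jz_{i,j}|=\sum_jn_j\ln|w_j|+\sum_i\sum_{j\in J_i}\ln|z_{i,j}|,\qquad n_j=|\{i:j\in J_i\}|.$$

For each feasible count vector $(n_j)$, fix one choice that minimizes the last sum, which does not involve $\mathbf w$. If some valid choice for $\mathbf w$ has this count vector, then the fixed choice is valid as well. There are at most $\binom{sk+n}n$ count vectors. The points with negative sign are treated in the same way, with maximization in place of minimization.

Once the sets are fixed, we have $s$ affine inequalities in $n$ variables, and these have at most $\sum_{i\le n}\binom si\le\binom{s+n}n$ patterns [8]. The total number of patterns is therefore at most

$$3^n\binom{sk+n}n^2\binom{s+n}n\le e^{5n}\Big(1+\frac{s(k+1)}n\Big)^{3n}.\tag{14}$$

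We finish with Dudley's packing argument [8]. Suppose that $K\ge2$ of our vectors pairwise differ in more than $e^{-t}M$ coordinates. With positive probability, $s=\lceil2e^t\ln K\rceil$ random coordinates distinguish all of them. By Eq. (14), the number $y=(\ln K)/n$ satisfies

$$y\le5+3\ln\big(1+3e^t(k+1)y\big),$$

so $y\lesssim t+\ln(1+k)$. A maximal such packing is the required cover. □
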